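# Choosing kernel directions in the two-step Newton's method for deflation-one singular zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step Newton's method of Lee, Li and Zhi refines a deflation-one singular zero of breadth $\kappa$ by inverting one random slice of a projected Hessian. We ask how much precision this random choice costs. It can cost a number of digits proportional to $\kappa$, even when the best slice costs only $O(\log\kappa)$ digits. For $m$ random slices, we determine within an additive constant $2$ the worst-case power to which the condition number of the best slice is raised. For fixed $m$, this power is asymptotic to $(m!\,\kappa)^{1/m}$. If the projected Hessian has full slice rank with margin $\chi>0$, three random slices lose only $O(\log\kappa\cdot\log(\kappa/\chi))$ digits on average. This applies to every zero of multiplicity $2^\kappa$. For those zeros we also give a deterministic choice of a single slice, with a dimension-free bound in terms of the quadratic part of the system.

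*Keywords:* deflation-one singularity, Newton's method, condition number, slice rank.

## 1. Introduction

Let $\xi\in\mathbb C^n$ be an isolated zero of a square analytic system $f$, and let $\kappa=\dim\ker Df(\xi)$ be its *breadth*. If $\kappa>0$, Newton's method no longer converges quadratically. The deflation of Leykin, Verschelde and Zhao [LVZ06] repairs this by differentiating $f$ along a random kernel vector. The zero is *deflation-one* if one such step makes it regular.

Lee, Li and Zhi [LLZ23] reduced this property to a small matrix. Let the columns of $U_2$ and $V_2$ be orthonormal bases of $\ker Df(\xi)^*$ and $\ker Df(\xi)$, and put
$$H(v,w)=U_2^*\,D^2f(\xi)(V_2v,V_2w),\qquad \mathcal B(v)=H(v,\cdot)\in\mathbb C^{\kappa\times\kappa}.$$
Then $\xi$ is deflation-one if and only if $\mathcal B(v)$ is invertible for almost every $v$. Their two-step Newton's method draws a random unit vector $v$, solves a linear system with an approximation of $\mathcal B(v)$, and converges quadratically.

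Almost every direction therefore works in exact arithmetic, close enough to $\xi$. This paper asks whether *a random direction is nearly as well conditioned as the best one, and what to use if it is not.*

### Outline of results

For $\mathbf v=(v_1,\dots,v_m)$, let $\mathcal B(\mathbf v)$ be the $m\kappa\times\kappa$ matrix obtained by stacking the $\mathcal B(v_i)$. Put
$$\sigma(\mathbf v)=\frac{\sigma_{\min}(\mathcal B(\mathbf v))}{\|H\|},\qquad L_m=\mathbb E\log\frac1{\sigma(\mathbf v)},$$
where the $v_i$ are independent and uniform on the complex unit sphere. The error constant of the two-step method with $m$ directions is $O(1/\sigma(\mathbf v))$ (Theorem 9), and $L_m$ is the average loss of precision. We compare it with
$$\beta=\max_{\|v\|=1}\sigma(v),\qquad \theta=\min_{\|v\|=1}\frac{\|H(v,v)\|}{\|H\|}.$$
The first is positive at all deflation-one zeros. The second is positive exactly at zeros of the least possible multiplicity $2^\kappa$. Let $\kappa\ge2$.

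1. At every deflation-one zero, $L_m\le h\log(9m^2\kappa/\beta)$, where $h$ is the least integer with $\binom{h+m}{m}>\kappa$ (Theorem 5). For $\kappa\ge m+2$, the coefficient $h$ cannot be lowered by more than $2$ (Theorem 12).
2. If $\theta>0$ and $3\le m\le\kappa$, then $L_m\le4\log_m\kappa\cdot\log(11m^2\kappa^5/\theta)$. More generally, this holds at deflation-one zeros with $\theta$ replaced by a slice rank margin $\chi\ge\theta$, provided $\chi>0$ (Theorem 6).
3. If $\theta>0$, a deterministic descent finds one direction with $\sigma(v)\ge\theta/2$ in at most $7/\theta^2$ steps (Theorem 10).
4. There are cubic systems with $\theta\ge1/(512\sqrt\kappa)$ on which the method with one random direction is no faster than linear for $(\kappa-1)/2$ iterations. This happens with high probability from suitable starting points at any distance $\kappa^{-O(1)}$ (Example 14).

For $\kappa\ge2m+1$, the table gives the worst-case coefficient of $\log(1/\beta)$ or $\log(1/\theta)$ in $L_m$, allowing additive terms that depend only on $\kappa$ and $m$.

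| Random directions | All deflation-one zeros, in terms of $\beta$ | Multiplicity $2^\kappa$, in terms of $\theta$ |
|---|---|---|
| $1$ | between $\kappa-2$ and $\kappa$ | between $\kappa/4$ and $\kappa$ |
| $2$ | $\sqrt{2\kappa}+O(1)$ | between $\frac12\log_2(\kappa/2)$ and $\sqrt{2\kappa}$ |
| $m\ge3$ | $(m!\,\kappa)^{1/m}+O(m)$ | between $\frac12\log_m\kappa$ and $4\log_m\kappa$ |

We do not determine the order of the coefficient of $\log(1/\theta)$ for two directions.

### Related works

The analyses of deflation in [LVZ06, DZ05, HMS17] bound the number of steps, and [LLZ23] proves quadratic convergence with unspecified constants. We know of no earlier estimate of the loss caused by the choice of direction. Hauenstein, Mourrain and Szanto [HMS17] allow any number of kernel directions and take one for economy. The deflations in [HW13, GY20] use the whole kernel, which adds $\kappa^2$ equations to a square system. A lower bound for the initial forms on a sphere, similar to $\theta$, is used in [BL21, BLL23] to isolate clusters.

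For tensor rank decomposition, it is known that passing to a few slices can destroy stability [BBV19]. Our examples exploit the large pseudospectra of shift matrices [TE05]. Lemma 8 is a singular value version of the tangent space argument with which Cohen and Moshkovitz [CM22, Propositions 2.4 and 3.4] compare slice rank and geometric rank.

**Structure of the paper.** Section 2 fixes notation. Section 3 bounds the loss for random directions. Section 4 presents the two algorithms. Section 5 constructs the worst-case systems.

## 2. Preliminaries

Throughout, $\kappa\ge2$. Unless indicated otherwise, vectors have the Euclidean norm and linear maps have the operator norm. We write $\sigma_j(A)$ for the $j$-th largest singular value, which is zero when $j>\operatorname{rank}A$. The norm $\|H\|$ is the maximum of $\|H(v,w)\|$ over unit vectors.

### 2.1. The projected Hessian

**Definition 1.** The *slice rank margin* of $H$ is
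$$\chi=\frac1{\|H\|}\ \min_{E,K,Y}\ \max\{|y^*H(a,b)| : a\in E,\ b\in K,\ y\in Y\text{ unit vectors}\},$$
where $E,K,Y$ range over subspaces of $\mathbb C^\kappa$ with $\dim E+\dim K+\dim Y>2\kappa$.

The numbers $\beta,\theta,\chi$ lie in $[0,1]$. Like $L_m$, they do not depend on the bases $U_2,V_2$ or on the scale of $H$. Two standard facts explain their meaning. First, $\chi>0$ if and only if $H$ has slice rank $\kappa$ [ST16]. Second, eliminating $n-\kappa$ variables leaves $\kappa$ equations with quadratic part $\frac12H(v,v)$. Hence the multiplicity is at least $2^\kappa$, with equality if and only if $\theta>0$ [Ful98, Corollary 12.4].

**Lemma 2.** *We have $\chi\ge\theta$.*

*Proof.* For $E,K,Y$ as in Definition 1, we have $\dim(E\cap K)>\kappa-\dim Y$. The condition $H(a,a)\in Y$ consists of $\kappa-\dim Y$ homogeneous equations, so it has a unit solution $a\in E\cap K$. Take $b=a$ and $y$ parallel to $H(a,a)$. ∎

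**Example 3.** For $f_i=x_i^2/2$, we have $\mathcal B(v)=\operatorname{diag}(v)$ and $\beta=\theta=1/\sqrt\kappa$.

The zero of multiplicity $11$ in [LLZ23, Example 9(3)] has quadratic part $(yz,xz,xy)$, so $\theta=0$. Its trilinear form is symmetric, and every nonzero slice has rank at least $2$. If the form vanishes on three nonzero subspaces, any two of their dimensions therefore sum to at most $4$, and all three sum to at most $6$. Thus $\chi>0$.

### 2.2. Random directions

Gaussian always means standard complex Gaussian. We realize a uniform unit vector as a normalized Gaussian vector. The following facts are classical; the third is a form of Mahler's inequality [Mah62].

**Lemma 4.**

1. *If $v_1,\dots,v_m$ are uniform unit vectors in $\mathbb C^\kappa$ and $w$ is a fixed unit vector, then $\mathbb E\log(1/\min_i|w^*v_i|)\le\frac12\log(em\kappa)$.*
2. *If $[p,Q]$ is an $m\times(m+1)$ Gaussian matrix with first column $p$, then $\mathbb E\|Q^{-1}p\|_1=m\pi/2$. The vector $Q^{-1}p$ is unchanged when rows are rescaled.*
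3. *If $p=\sum p_\alpha z^\alpha$ has degree at most $h$ in $m$ variables and $\sum|p_\alpha|=1$, then $\mathbb E\log(1/|p(z)|)\le h\log(m+1)$ for $z$ uniform on the torus $|z_1|=\dots=|z_m|=1$.*

*Proof.* (1) We have $\Pr(|w^*v_i|^2\le s)=1-(1-s)^{\kappa-1}\le\kappa s$. So twice the expectation is at most $\int_0^\infty\min\{1,m\kappa e^{-t}\}\,dt=\log(em\kappa)$.

(2) The kernel of $[p,Q]$ is a uniformly distributed line. Each entry of $Q^{-1}p$ is therefore distributed as a ratio $g/g'$ of independent Gaussians, and $\mathbb E|g|\cdot\mathbb E|g'|^{-1}=\frac{\sqrt\pi}2\cdot\sqrt\pi$.

(3) Put $M(p)=\exp\mathbb E\log|p(z)|$. In one variable, the formulas of Jensen and Vieta give $|p_j|\le\binom hjM(p)$. Applying this one variable at a time gives $|p_\alpha|\le\frac{h!}{\alpha!\,(h-|\alpha|)!}M(p)$. These multinomial coefficients sum to $(m+1)^h$. ∎

## 3. Conditioning of random directions

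In this section $\xi$ is deflation-one, and we scale $H$ so that $\|H\|=1$.

### 3.1. Comparison with the best direction

Let $h_m(\kappa)$ be the least integer $h\ge0$ with $\binom{h+m}m>\kappa$. Then $h_1(\kappa)=\kappa$, and
$$(m!\,\kappa)^{1/m}-m<h_m(\kappa)\le(m!\,\kappa)^{1/m}.$$

**Theorem 5.** *At every deflation-one singular zero and for every $m\ge1$,*
$$L_m\le h_m(\kappa)\,\log\frac{9m^2\kappa}{\beta}.$$

*Proof.* Put $h=h_m(\kappa)\ge1$, and choose a unit vector $v_0$ with $\|\mathcal B(v_0)^{-1}\|=1/\beta$. Write
$$v_i=r_iz_iv_0+u_i,\qquad u_i\perp v_0,\quad r_i>0,\quad|z_i|=1.$$
The $u_i$ determine the $r_i$. The point $z=(z_1,\dots,z_m)$ is uniform on the torus and independent of the $u_i$. Set
$$N_i=-r_i^{-1}\mathcal B(v_0)^{-1}\mathcal B(u_i),\qquad R=\frac1{\beta\min_ir_i}\ge1.$$
Then $\|N_i\|\le R$ and $z_iI-N_i=r_i^{-1}\mathcal B(v_0)^{-1}\mathcal B(v_i)$.

Let $w$ be a unit vector with $\|\mathcal B(\mathbf v)w\|=\sigma(\mathbf v)$. It satisfies $\|(N_i-z_iI)w\|\le R\,\sigma(\mathbf v)$. Write $N^\alpha=N_1^{\alpha_1}\cdots N_m^{\alpha_m}$. Replacing the factors by scalars one at a time, starting from the right, gives
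$$\|N^\alpha w-z^\alpha w\|\le hR^h\sigma(\mathbf v)\qquad(|\alpha|\le h).\tag{1}$$
This does not require the $N_i$ to commute.

Draw a further uniform unit vector $g$, independent of $\mathbf v$. There are more than $\kappa$ row vectors $g^*N^\alpha$ with $|\alpha|\le h$, so they satisfy a relation $\sum p_\alpha g^*N^\alpha=0$ with $\sum|p_\alpha|=1$. By (1), the polynomial $p=\sum p_\alpha z^\alpha$ satisfies
$$|p(z)|\,|g^*w|\le hR^h\sigma(\mathbf v).$$
Choose $p$ as a semialgebraic function of $g,u_1,\dots,u_m$, and $w$ as a semialgebraic function of $\mathbf v$. Then $p$ is independent of $z$, and $w$ is independent of $g$. Lemma 4 yields
$$L_m\le\log h+h\log\frac{\sqrt{em\kappa}}\beta+h\log(m+1)+\tfrac12\log(e\kappa).$$
The stated bound follows from $h\le(3/2)^h$, $m+1\le2m$ and $3e<9$. ∎

### 3.2. Three or more directions

For $m\ge3$, let $k_m(\kappa)$ be the least positive integer $k$ with $2(m/2)^k>\kappa$. Since $\log m\le3\log(m/2)$, we have $k_m(\kappa)\le4\log_m\kappa$ for $3\le m\le\kappa$.

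**Theorem 6.** *At every deflation-one singular zero with $\chi>0$ and for every $m\ge3$,*
$$L_m\le k_m(\kappa)\,\log\frac{11m^2\kappa^5}{\chi}.$$

The proof follows an approximate kernel vector $w$ as the directions vary. If $\mathcal B(w)$ has $j$ significant singular values, then $w$ must move in $mj$ directions. This forces $\mathcal B(w)$ to have $mj/2$ significant singular values at a slightly lower threshold. For $m\ge3$ the count grows geometrically, so it soon exceeds $\kappa$. Two lemmas make this precise.

**Lemma 7.** *Let $P$ be a nonzero polynomial map of degree at most $d$ from $\mathbb C^N$ to a finite-dimensional complex normed space. For a Gaussian vector $g$,*
$$\mathbb E\,\frac{\|DP(g)\|}{\|P(g)\|}\le5Nd.$$

*Proof.* Since $\|DP\|\le\sum_i\|\partial_iP\|$, Fubini's theorem reduces the claim to $N=1$. The function $u=\log\|P\|$ is subharmonic, and $u(z)\le d\log|z|+O(1)$ at infinity. By the Hadamard representation of subharmonic functions [HK76, Chapter 4], its Riesz measure $\nu$ has mass at most $d$, and
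$$u(\zeta)-u(z)=\int\log\left|\frac{\zeta-a}{z-a}\right|d\nu(a)\qquad\text{whenever }P(z)\ne0.$$
Hence $u(\zeta)\le u(z)+|\zeta-z|\,I(z)$, where $I(z)=\int|z-a|^{-1}d\nu(a)$. Cauchy's estimate gives
$$\frac{\|P'(z)\|}{\|P(z)\|}\le\inf_{r>0}\frac{e^{rI(z)}}r=e\,I(z).$$
A disc of given radius has the largest Gaussian measure when it is centered at $0$. Thus $\mathbb E|g-a|^{-1}\le\mathbb E|g|^{-1}=\sqrt\pi$ for every $a$. Finally, $e\sqrt\pi<5$. ∎

We apply this to exterior powers with the operator norm, for which $\|\wedge^iM\|=\sigma_1(M)\cdots\sigma_i(M)$.

**Lemma 8.** *Suppose that $\chi>0$. Let $w:\mathbb C^N\to\mathbb C^\kappa$ be a polynomial map, and put $M=\mathcal B(w)$. At any point where*
$$\|D(\wedge^iM)\|\le\Lambda\,\|\wedge^iM\|\qquad(1\le i\le\kappa),$$
*we have $\chi\,\sigma_{2j+1}(Dw)\le2\Lambda\,\sigma_{j+1}(M)$ for all $j\ge0$ with $2j+1\le\kappa$.*

*Proof.* Let $M=\sum s_iy_ib_i^*$ be a singular value decomposition at the given point. We may assume $j\le\operatorname{rank}M$. Indeed, the case $j=\operatorname{rank}M$ gives $\sigma_{2j+1}(Dw)=0$, which implies the later cases. We may also assume $r=\sigma_{2j+1}(Dw)>0$.

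Let $E$ be spanned by the first $2j+1$ left singular vectors of $Dw$. Put $K=\{b_1,\dots,b_j\}^\perp$ and $Y=\{y_1,\dots,y_j\}^\perp$. The three dimensions sum to $2\kappa+1$, so there are unit vectors $a\in E$, $b\in K$, $y\in Y$ with $|y^*\mathcal B(a)b|\ge\chi$. Write $a=Dw\cdot u$ with $\|u\|\le1/r$. Let a dot denote differentiation along $u/\|u\|$. Then
$$|y^*\dot Mb|\ge\chi r.$$

Keep all these vectors fixed, and consider the matrix function
$$C=[y_1,\dots,y_j,y]^*\,M\,[b_1,\dots,b_j,b].$$
Let $C_0$ be its leading $j\times j$ block, with $\det C_0=1$ if $j=0$. At the given point, $C=\operatorname{diag}(s_1,\dots,s_j,t)$ with $|t|\le s_{j+1}$. Therefore
$$(\det C)^{\boldsymbol\cdot}=s_1\cdots s_j\;y^*\dot Mb+t\,(\det C_0)^{\boldsymbol\cdot}.$$
The two determinants are matrix coefficients of $\wedge^{j+1}M$ and $\wedge^jM$ between unit vectors. Their derivatives are thus bounded by $\Lambda s_1\cdots s_{j+1}$ and $\Lambda s_1\cdots s_j$. Dividing by $s_1\cdots s_j$ gives $|y^*\dot Mb|\le2\Lambda s_{j+1}$. ∎

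*Proof of Theorem 6.* Put $k=k_m(\kappa)$. Let $\mathbf g=(g_1,\dots,g_m)$ be Gaussian in $\mathbb C^{m\kappa}$, and put $v_i=g_i/\|g_i\|$ and $\Gamma=\max\{1,\|\mathbf g\|\}$. Then
$$\|\mathcal B(\mathbf g)\|\le\Gamma,\qquad\sigma_{\min}(\mathcal B(\mathbf g))\le\Gamma\,\sigma(\mathbf v).$$

*Step 1: a polynomial approximate kernel vector.* Draw an independent Gaussian matrix $G$ of size $(\kappa-1)\times m\kappa$. Let $w(\mathbf g)$ be the vector of signed maximal minors of $G\mathcal B(\mathbf g)$, and put $\phi(\mathbf g)=\mathcal B(\mathbf g)w(\mathbf g)$. These maps have degrees at most $\kappa-1$ and $\kappa$, and $G\phi=0$.

Since $\xi$ is deflation-one, $\mathcal B(\mathbf g)$ is almost surely injective. For such a fixed $\mathbf g$, the restriction of $G$ to the range of $\mathcal B(\mathbf g)$ is Gaussian. Hence $\phi$ is almost surely nonzero and spans a uniformly distributed line in that range.

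Let $y$ be a left singular vector for $\sigma_{\min}(\mathcal B(\mathbf g))$, and put $Z=|y^*\phi|/\|\phi\|$. We have $|y^*\phi|\le\sigma_{\min}(\mathcal B(\mathbf g))\|w\|$. Together with Lemma 4(1), this gives
$$\frac1{\sigma(\mathbf v)}\le\frac{\Gamma\|w\|}{Z\|\phi\|},\qquad\mathbb E\log\frac1Z\le\tfrac12\log(e\kappa).\tag{2}$$

*Step 2: logarithmic derivatives.* Put $M=\mathcal B(w)$ and
$$\Lambda=1+\frac{\|D\phi\|}{\|\phi\|}+\sum_{i=1}^\kappa\frac{\|D(\wedge^iM)\|}{\|\wedge^iM\|}.$$
Here derivatives are taken in $\mathbf g$, and terms with $\wedge^iM\equiv0$ are omitted. The hypothesis of Lemma 8 holds almost surely. Since $\wedge^iM$ has degree at most $i(\kappa-1)$, Lemma 7 applied for fixed $G$ gives
$$\mathbb E\Lambda\le1+5m\kappa\Big(\kappa+\tfrac12(\kappa-1)\kappa(\kappa+1)\Big)\le5m\kappa^4.\tag{3}$$

*Step 3: the recursion.* Differentiating $\phi=(H(g_i,w))_{i\le m}$ and using the symmetry of $H$, we get
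$$\operatorname{diag}(M,\dots,M)=D\phi-\mathcal B(\mathbf g)\,Dw,$$
with $m$ diagonal blocks. Write $s_j=\sigma_j(M)$. The $(mj)$-th singular value of the left side is $s_j$, so Weyl's inequality gives
$$s_j\le\Lambda\|\phi\|+\Gamma\,\sigma_{mj}(Dw).$$
If $mj>\kappa$, the last term vanishes. Otherwise put $j'=\lceil mj/2\rceil$. Then $2(j'-1)+1\le mj$, and Lemma 8 yields
$$s_j\le\Lambda\|\phi\|+A\,s_{j'},\qquad A=2\Lambda\Gamma/\chi\ge2.$$

Start with $j_1=1$, and put $j_{l+1}=\lceil mj_l/2\rceil$ as long as $mj_l\le\kappa$. Since $mj_l\ge2(m/2)^l$, this sequence has at most $k$ terms. Consequently
$$s_1\le\Lambda\|\phi\|(1+A+\dots+A^{k-1})\le2\Lambda A^{k-1}\|\phi\|.$$
Definition 1 with $E=\mathbb Cw$ and $K=Y=\mathbb C^\kappa$ gives $s_1\ge\chi\|w\|$. Hence $\Gamma\|w\|/\|\phi\|\le A^k$.

Now use (2), (3), the bound $\mathbb E\Gamma^2\le1+m\kappa$ and Jensen's inequality:
$$L_m\le k\log\frac{10m\kappa^4\sqrt{1+m\kappa}}\chi+\tfrac12\log(e\kappa).$$
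The theorem follows because $k\ge1$ and $\sqrt{e\kappa(1+m\kappa)}\le1.1\,m\kappa$. ∎

## 4. Two-step Newton's method with chosen directions

### 4.1. Quadratic convergence

We assume that the breadth has been identified correctly. For $m=1$, the following is the iteration of [LLZ23].

> **Algorithm 1.** Two-step Newton's method with $m$ directions
>
> **Input:** $f$, an approximation $x$ of $\xi$, the breadth $\kappa$, and unit vectors $v_1,\dots,v_m\in\mathbb C^\kappa$.
>
> **Output:** a refined approximation $x''$.
>
> 1. Compute a singular value decomposition $Df(x)=\hat U_1\Sigma_1\hat V_1^*+\hat U_2\Sigma_2\hat V_2^*$, with the $\kappa$ smallest singular values in $\Sigma_2$.
> 2. Put $x'=x-\hat V_1\Sigma_1^{-1}\hat U_1^*f(x)$ and $\hat H=\hat U_2^*D^2f(x')(\hat V_2\,\cdot,\hat V_2\,\cdot)$.
> 3. Solve the equations $\hat H(v_i,\delta)=-\hat U_2^*Df(x')\hat V_2v_i$, $1\le i\le m$, for $\delta$ by least squares.
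> 4. Return $x''=x'+\hat V_2\delta$.

Put $\epsilon=\|x-\xi\|$. By Wedin's perturbation bound [Wed72], the bases $U_2,V_2$ can be chosen within $O(\epsilon)$ of $\hat U_2,\hat V_2$. We define $\sigma(\mathbf v)$ using these bases. The next statement is the convergence argument of [LLZ23], with the dependence on the directions made explicit.

**Theorem 9.** *There is a constant $C$, depending only on $f$, the deflation-one zero $\xi$ and $m$, such that $\|x''-\xi\|\le C\epsilon^2/\sigma(\mathbf v)$ whenever $0<C\epsilon\le\sigma(\mathbf v)$.*

*Proof.* All implied constants below are independent of $\mathbf v$. Since $\sigma(\mathbf v)\le\sqrt m$, taking $C$ large makes $\epsilon$ small.

From $f(x)=Df(x)(x-\xi)+O(\epsilon^2)$ we get $x'-\xi=\hat V_2\alpha+O(\epsilon^2)$, where $\alpha=\hat V_2^*(x-\xi)$. Moreover,
$$\hat U_2^*Df(\xi)\hat V_2=(\hat U_2-U_2)^*Df(\xi)(\hat V_2-V_2)=O(\epsilon^2).$$
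Expanding $Df(\xi)$ about $x'$ now gives $\hat U_2^*Df(x')\hat V_2v_i=\hat H(v_i,\alpha)+O(\epsilon^2)$.

Since $\hat H=H+O(\epsilon)$, the matrix in step 3 has smallest singular value at least $\|H\|\sigma(\mathbf v)/2$ when $C$ is large. Thus $\delta=-\alpha+O(\epsilon^2/\sigma(\mathbf v))$, and the claim follows. ∎

### 4.2. A deterministic direction

When $\theta>0$, a good direction can be found by making $\|H(v,v)\|$ *small*. If $\mathcal B(v)$ is nearly singular, a mean value argument shows that its approximate kernel contains a direction of descent.

> **Algorithm 2.** Descent to a well-conditioned direction
>
> **Input:** $H$ and any unit vector $v$.
>
> **Output:** a unit vector $v$ with $\sigma_{\min}(\mathcal B(v))\ge\frac12\|H(v,v)\|$.
>
> 1. Compute $\gamma=\|H(v,v)\|$, $s=\sigma_{\min}(\mathcal B(v))$, and a unit vector $w$ with $\|\mathcal B(v)w\|=s$.
> 2. If $s\ge\gamma/2$, return $v$.
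> 3. Put $r=\gamma/(2\max\{\gamma,\|H(w,w)\|\})$, and normalize the three vectors $v+r\lambda w$ with $\lambda^3=1$.
> 4. Replace $v$ by the one for which $\|H(v,v)\|$ is least, and go to step 1.

**Theorem 10.** *If $\theta>0$, Algorithm 2 stops after at most $7/\theta^2$ replacements, and its output satisfies $\sigma(v)\ge\theta/2$.*

*Proof.* The algorithm is invariant under scaling of $H$, so assume $\|H\|=1$. In step 3 we have $s<\gamma/2$, $\gamma/2\le r\le1/2$ and $r\|H(w,w)\|\le\gamma/2$. For $z=v+r\lambda w$,
$$H(z,z)=H(v,v)+2r\lambda\,\mathcal B(v)w+r^2\lambda^2H(w,w).$$
Averaging over the three values of $\lambda$ cancels the cross terms in the squared norm. So the mean of $\|H(z,z)\|^2$ is
$$\gamma^2+4r^2s^2+r^4\|H(w,w)\|^2\le\gamma^2\big(1+\tfrac54r^2\big).$$
The mean of $\|z\|^2$ is $1+r^2$, so the mean of $\|z\|^4$ is at least $1+2r^2$. The least of three ratios is at most the ratio of the means. Hence the new value $\gamma'$ satisfies
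$$\frac1{\gamma'^2}\ge\frac1{\gamma^2}\Big(1+\frac{3r^2}{4+5r^2}\Big)\ge\frac1{\gamma^2}+\frac17.$$
Since $\gamma\ge\theta$ throughout, both assertions follow. ∎

In practice the algorithm is applied to $\hat H$. Both $\sigma_{\min}(\mathcal B(v))$ and $\min_{\|v\|=1}\|H(v,v)\|$ are $1$-Lipschitz in $H$, so the guarantee becomes $\sigma(v)\ge\theta/2-O(\epsilon)$.

**Corollary 11.** *At a zero of multiplicity $2^\kappa$, we have $L_m\le h_m(\kappa)\log(18m^2\kappa/\theta)$ for $m\ge1$, and $L_m\le k_m(\kappa)\log(11m^2\kappa^5/\theta)$ for $m\ge3$.*

*Proof.* Theorem 10 gives $\beta\ge\theta/2>0$, so the zero is deflation-one. Apply Theorems 5 and 6 with Lemma 2. ∎

## 5. Worst-case examples

All systems in this section have $n=\kappa$ and $\xi=0$, so $H=D^2f(0)$.

### 5.1. General deflation-one zeros

**Theorem 12.** *Let $m\ge1$ and $\kappa\ge m+2$. There are cubic systems with an isolated deflation-one zero of breadth $\kappa$, and with $\beta$ arbitrarily small, for which*
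$$L_m\ge h_m(\kappa-m-1)\,\log\frac1{8m^3\beta}.$$

Consecutive values of $\binom{h+m}m$ differ by at least $m$. Hence $h_m(\kappa-m-1)\ge h_m(\kappa)-2$, and the coefficient in Theorem 5 is optimal within $2$.

*Proof.* Put $h=h_m(\kappa-m-1)$, and let $0<\eta\le1$. Take variables $t,y_1,\dots,y_m$ and $x_\alpha$ for $\alpha\in\mathbb N^m$ with $|\alpha|<h$. There are $m+1+\binom{h-1+m}m\le\kappa$ of them. Consider the equations
$$\tfrac12t^2,\qquad\tfrac12y_l^2,\qquad\eta\,t\,x_\alpha-\sum_{l=1}^my_l\,x_{\alpha+e_l}+x_\alpha^3,$$
where $x_\alpha=0$ for $|\alpha|=h$. To reach $\kappa$ variables, add further $x$-variables, each with the equation $\eta tx+x^3$. The origin is the only zero.

The quadratic part of the $x$-equations is $(\eta t-\sum y_lS_l)x$, where the $S_l$ are shift matrices of norm at most $1$. It follows that $1\le\|H\|\le\sqrt{m+2}$.

Consider the vector with $t=1$, $y_l=\eta/(2m)$ and $x=0$. Its squared norm is at most $5/4$. At this vector $\mathcal B$ is block diagonal, with blocks
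$$1,\qquad\frac\eta{2m}I,\qquad\eta\Big(I-\frac1{2m}\sum_l S_l\Big).$$
Its smallest singular value is at least $\eta/(2m)$, so $\beta\ge\eta/(4m^2)$. On the other hand, the column of $\mathcal B(v)$ belonging to $x_{(0,\dots,0)}$ has norm at most $\eta$ for every unit $v$. Hence $\beta\le\eta$.

Given random directions, solve the $m$ equations $\sum_ly_l(v_i)\zeta_l=t(v_i)$ for $\zeta\in\mathbb C^m$. Let $w$ have coordinates $x_\alpha=(\eta\zeta)^\alpha$, with all other coordinates zero. Then $\|w\|\ge1$. The only nonzero entries of $\mathcal B(v_i)w$ are $\eta^ht(v_i)\zeta^\alpha$ with $|\alpha|=h-1$. Therefore
$$\sigma(\mathbf v)\le\sqrt m\,\eta^h\|\zeta\|_1^{h-1}.$$
Lemma 4(2) and Jensen's inequality give $\mathbb E\log\|\zeta\|_1\le\log(2m)$. Thus $L_m\ge h\log(1/(2m\eta))$, and $\eta\le4m^2\beta$ finishes the proof. ∎

### 5.2. Zeros of minimal multiplicity

**Theorem 13.** *Let $m\ge1$ and $\kappa\ge2m+1$, and let $d$ be the largest integer with $2(1+m+\dots+m^d)-1\le\kappa$. For every $c\ge1$ there is a homogeneous quadratic system in $\kappa$ variables with*
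$$\frac1{8c^2\sqrt\kappa}\le\theta\le\chi\le\frac1{3c^2},\qquad\mathbb E\,\sigma(\mathbf v)\le\Big(\frac{2m}c\Big)^{d+2}.$$
*In particular,*
$$L_m\ge\frac{d+2}2\,\log\frac1{32m^2\sqrt\kappa\,\theta}.$$

By the maximality of $d$, the coefficient $(d+2)/2$ exceeds $\kappa/4$ for $m=1$, exceeds $\frac12\log_2(\kappa/2)$ for $m=2$, and exceeds $\frac12\log_m\kappa$ for $m\ge3$. So the coefficient in Theorem 6 is optimal within a factor of $8$ in this range.

*Proof.* Let $\omega$ range over the words of length at most $d$ in the letters $1,\dots,m$. Take a variable $x_\omega$ for every word and a variable $y_\omega$ for every nonempty word. Consider the equations
$$\tfrac12x_\omega^2-c\sum_{l=1}^my_{\omega l}\,x_{\omega l},\qquad\tfrac32c^2y_\omega^2,\tag{4}$$
where the sum is omitted when $\omega$ has length $d$. To reach $\kappa$ variables, add further $x$-variables, each with the equation $\frac12x^2$.

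For $z=(x,y)$, the Cauchy–Schwarz inequality gives
$$\sqrt\kappa\,\|H(z,z)\|\ge\|H(z,z)\|_1\ge\|x\|^2-2c\|x\|\|y\|+3c^2\|y\|^2\ge\tfrac12\|z\|^2.\tag{5}$$
Similarly,
$$\|H(z,z')\|_1\le\|x\|\|x'\|+c\|y\|\|x'\|+c\|x\|\|y'\|+3c^2\|y\|\|y'\|\le(1+3c^2)\|z\|\|z'\|.$$
Together with the $y$-equations, this shows $3c^2\le\|H\|\le4c^2$. The lower bound for $\theta$ follows from (5). The slice of $H$ at the coordinate vector of $x_\emptyset$ has norm $1$, which gives the upper bound for $\chi$.

For each word $\omega$ of length less than $d$, form the vector $p_\omega=(x_\omega(v_i))_i$ and the matrix $Q_\omega=(y_{\omega l}(v_i))_{i,l}$. Define recursively
$$w_\emptyset=1,\qquad(w_{\omega1},\dots,w_{\omega m})^\top=c^{-1}w_\omega\,Q_\omega^{-1}p_\omega.$$
Let $w$ have coordinates $x_\omega=w_\omega$, with all other coordinates zero. Then $\|w\|\ge1$. The only nonzero entries of $\mathcal B(v_i)w$ are $x_\omega(v_i)w_\omega$ for words of length $d$.

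The vectors $Q_\omega^{-1}p_\omega$ depend on disjoint sets of the underlying Gaussian coordinates, so they are independent. By Lemma 4(2),
$$\mathbb E\,\sigma(\mathbf v)\le\frac{\sqrt m}{3c^2}\,\mathbb E\sum_{|\omega|=d}|w_\omega|=\frac{\sqrt m}{3c^2}\Big(\frac{m\pi}{2c}\Big)^d\le\Big(\frac{2m}c\Big)^{d+2}.$$
The last assertion follows from Jensen's inequality and $c^2\ge1/(8\sqrt\kappa\,\theta)$. ∎

For $m=1$ and $c=8$, this gives $L_1\ge\kappa\log2$, although Theorem 10 gives $\beta\ge1/(1024\sqrt\kappa)$. The next example shows that the loss is visible in the iterates themselves, even in exact arithmetic.

**Example 14.** Take (4) with $m=1$, $c=8$ and $\kappa=2d+1$, and add one cubic term:
$$\tfrac12x_i^2-8y_{i+1}x_{i+1}\ \ (0\le i<d),\qquad\tfrac12x_d^2+\tfrac13x_0^3,\qquad96y_i^2\ \ (1\le i\le d).$$
The Hessian at the origin is unchanged, so $\theta\ge1/(512\sqrt\kappa)$. This is within a constant factor of the value for the diagonal system in Example 3.

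Since $n=\kappa$, Algorithm 1 with one direction is a Newton step for $F(z)=Df(z)v$. Here $v=(p,q)$ is the direction in the original coordinates. Every component of $F$ is linear except $p_dx_d+p_0x_0^2$. The new point therefore satisfies
$$y''=0,\qquad x''_{i+1}=\frac{p_i}{8q_{i+1}}x_i'',\qquad p_dx_d''+p_0(2x_0x_0''-x_0^2)=0.$$
Consequently
$$x_0''=\frac{x_0^2}{2x_0+\zeta},\qquad\zeta=\prod_{i=1}^d\frac{p_i}{8q_i}.$$
For a random direction, $\mathbb E|\zeta|=(\pi/16)^d\le5^{-d}$. If $|\zeta|\le|x_0|$, then $|x_0''|\ge|x_0|/3$.

Start from any point with $|x_0|=\epsilon>0$, and let $\zeta_l$ be the value of $\zeta$ in the $l$-th iteration. Markov's inequality and a union bound show that, with probability at least $1-(3/5)^d/\epsilon$, we have $|\zeta_l|\le3^{1-l}\epsilon$ for all $l\le d$. On this event,
$$\text{the error after $l$ iterations is at least }3^{-l}\epsilon\quad\text{for every }l\le d=\tfrac{\kappa-1}2.$$
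This holds whether the direction is kept or drawn afresh in each iteration.

Now use instead the direction returned by Algorithm 2 for $H$. By (5), it has $\sigma_{\min}(\mathcal B(v))\ge1/(4\sqrt\kappa)$. We also have $\|DF(z)-\mathcal B(v)\|\le2\|z\|$ and $\|DF(z)z-F(z)\|\le\|z\|^2$. Hence
$$\|z''\|\le8\sqrt\kappa\,\|z\|^2\qquad\text{whenever }\|z\|\le1/(16\sqrt\kappa).$$

**Remark 15.** The loss is not caused by the reduction to a small matrix. In the formulation of [LLZ23], with $[V_1,V_2]$ unitary, the Jacobian of the deflated system is
$$\begin{bmatrix}Df(\xi)&0\\D^2f(\xi)V_2v&Df(\xi)V_1\end{bmatrix}.$$
Apply it to $(V_2w,\lambda)$, choosing $\lambda$ to cancel the component in the range of $Df(\xi)$. The image has norm $\|\mathcal B(v)w\|$. So the smallest singular value of this Jacobian is at most $\sigma_{\min}(\mathcal B(v))$, and the lower bounds of Theorems 12 and 13 apply to it as well.

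## 6. Conclusion and possible extensions

At a deflation-one singular zero, a random kernel direction can be exponentially worse conditioned than the best one. At zeros of multiplicity $2^\kappa$ with $\theta\ge\kappa^{-O(1)}$, three random directions reduce the average loss to $O(\log^2\kappa)$ digits. One direction chosen by descent reduces it to $O(\log\kappa)$ digits. Three questions remain.

**Two directions.** The recursion in Theorem 6 multiplies the index by $m/2$, which gives no growth for $m=2$. Is the coefficient of $\log(1/\theta)$ in $L_2$ still $O(\log\kappa)$?

**Higher multiplicity.** Algorithm 2 has no guarantee when $\theta=0$. Can a direction with $\sigma(v)\ge(\beta/\kappa)^{O(1)}$ be found in time polynomial in $\kappa/\beta$ at every deflation-one zero?

**Several deflation steps.** Each further deflation uses another random direction. It would be useful to know how the resulting losses combine.
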